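# Mixing times of hybrid samplers for Markov random fields with bounded interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid sampler replaces the exact conditional draws of a Gibbs sampler by simpler updates. Spectral gaps are known to survive this replacement. Mixing times from the worst starting point are more delicate: the bound of Roberts and Rosenthal (1998) is exponential in the number $k$ of coordinates, and bounds through the spectral gap lose a factor of order $k$.

We show that for Markov random fields of bounded degree with bounded interactions, on general state spaces, the loss is governed by the volume growth of the interaction graph. On a $d$-dimensional lattice, suppose that one random-scan sampler with local updates mixes in $T\ge\log k$ sweeps. Then every random-scan hybrid sampler mixes in $O(T^{d+1}\log k)$ sweeps, provided its single-coordinate updates are reversible, are strongly uniformly ergodic, and move with bounded density, all with fixed constants. If these updates are local, the same holds for every deterministic scan. No monotonicity, translation invariance or spatial mixing is assumed. For single-coordinate samplers the constants are polynomial in the strength of the interactions, and an example with interactions of size $O(\log^2k)$ shows that the exponent $d+1$ cannot be reduced in such a bound.

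## 1. Introduction.

Suppose that a Gibbs sampler converges quickly, and that we replace its conditional draws by Metropolis-Hastings steps which themselves converge quickly. How long must the new algorithm be run?

Roberts and Rosenthal (1998, Theorem 2) gave an answer valid from every starting point, and pointed out that it is crude unless the chains involved mix in very few steps. With $k$ coordinates, a random-scan Gibbs sampler typically needs at least $k$ steps, and their bound is then exponential in $k$. Later comparisons of spectral gaps remove the exponential. But if the Gibbs sampler needs $\log k$ sweeps from the worst starting point, they guarantee only about $k$ sweeps for the hybrid.

In this paper we consider Markov random fields, such as the posterior distributions of spatial statistics and image analysis. We assume bounded degree and bounded interactions, and allow the field to be inhomogeneous. Our main result, Theorem 3, says roughly that the factor $k$ can be replaced by the number of coordinates within distance $T$ of a given one, where $T$ is the mixing time in sweeps of the original sampler. That sampler may be any random scan of local updates, including block updates and non-reversible ones. In particular, on lattices, random-scan Gibbs and Metropolis-within-Gibbs samplers with regular updates either all mix in a polylogarithmic number of sweeps, or none does.

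The main step (Section 4) derives an entropy inequality from the mixing time of a single chain with a single target. Section 5 passes from this inequality to hybrid chains. Section 6 shows that the volume factor really occurs, once the interactions are allowed to be of size $\log^2 k$.

## 2. Preliminaries.

Let $k\ge3$, and let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be a product of standard Borel spaces, with a product probability measure $\lambda=\lambda_1\times\dots\times\lambda_k$. Let $G$ be a graph on $\{1,\dots,k\}$ with degrees at most $\Delta$.

**Definition.** For $\beta\ge1$, a probability measure $\pi(dx)\propto e^{-U(x)}\lambda(dx)$ is a *$(G,\beta)$-field* if $U$ is a sum of bounded measurable functions, each depending only on the coordinates in a clique of $G$, and
$$|U(x)-U(y)|\le\beta\quad\text{whenever $x$ and $y$ differ in one coordinate.}$$

For a set $R$ of coordinates, let $Q_R$ be the kernel which redraws $x_R$ from $\pi(\cdot\,|x_{-R})$. Let $\Lambda_R$ redraw it from $\lambda_R=\prod_{i\in R}\lambda_i$. We write $Q_i$ and $\Lambda_i$ when $R=\{i\}$. The density of $\pi(\cdot\,|x_{-R})$ with respect to $\lambda_R$ varies by a factor of at most $e^{\beta|R|}$, so
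$$e^{-\beta|R|}\Lambda_R\le Q_R\le e^{\beta|R|}\Lambda_R.\tag{1}$$

Given kernels $P_1,\dots,P_k$ preserving $\pi$, the random-scan and deterministic-scan hybrid samplers are
$$P_{RS}=\frac1k(P_1+\dots+P_k),\qquad P_{DS}=P_1P_2\cdots P_k.$$
The numbering of the vertices is arbitrary, so $P_{DS}$ covers every scan order. The random-scan Gibbs sampler is $Q_{RS}$. A *sweep* consists of $k$ updates, and the mixing time in sweeps is
$$\tau(P_{RS})=\frac1k\min\Big\{n:\ \sup_x\|P_{RS}^n(x,\cdot)-\pi\|_{\rm var}\le\tfrac14\Big\}.$$

Following Roberts and Rosenthal (1998), a chain $P$ with stationary distribution $\pi$ is *$(N,\epsilon)$-strongly uniformly ergodic* if $P^N(x,\cdot)\ge\epsilon\pi(\cdot)$ for all $x$. For $P_{RS}$ this implies $\tau(P_{RS})\le\lceil2/\epsilon\rceil N/k$.

**Definition.** Let $B_i$ be the ball in $G$ of integer radius $b\ge0$ about $i$. A collection $(K_1,\dots,K_k)$ of kernels is *local, of range $b$*, if each $K_i$ changes only the coordinates in $B_i$, does so by a rule depending only on the coordinates within distance $b+1$ of $i$, and preserves each conditional distribution $\pi(\cdot\,|x_{-B_i})$.

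Gibbs updates, and Metropolis-Hastings updates with fixed one-coordinate proposals, have range $0$. Updates of blocks of bounded diameter have bounded range.

We write $P^*$ for the time reversal of $P$. Thus if the current law is $f\pi$, the next is $(P^*f)\pi$. Since $\pi(\cdot\,|x_{-B_i})$ depends only on the coordinates at distance $b+1$ from $i$, the reversal of a local collection can be taken to be local, with the same range.

Geometric ergodicity of hybrid samplers was studied by Roberts and Rosenthal (1997). Qin, Ju and Wang (2025) compare their spectral gaps with that of the Gibbs sampler, and Ascolani, Roberts and Zanella (2024) compare conductances. See also Secchi and Zanella (2025) and, for scan orders, Gaitonde and Mossel (2024). Such comparisons are effective from a warm start. From a fixed point they cost the logarithm of the initial density, which is of order at least $k$. Comparison of Dirichlet forms does not in general preserve total variation mixing times (Ding and Peres, 2013). The relation between block and single-site mixing times is among the open problems listed by Levin, Peres and Wilmer (2009).

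More is known under further hypotheses. For monotone systems, Peres and Winkler (2013) deduce optimal single-site mixing from contraction of a block sampler. If optimal mixing holds uniformly over subregions and boundary conditions, it is equivalent to strong spatial mixing and to logarithmic Sobolev inequalities (Stroock and Zegarlinski, 1992; Martinelli and Olivieri, 1994; Dyer et al., 2004). Many samplers then mix in $O(\log k)$ sweeps (Caputo and Parisi, 2021). Blanca et al. (2022) use contractive couplings for all conditional distributions, and Chen, Ding and Lu (2026) use local mixing conditions for quantum samplers.

Two questions remain. What follows from the mixing time of one sampler for $\pi$ alone, whatever its size? And how much of the resulting loss is unavoidable? Sections 3 to 5 treat the first question, and Section 6 the second.

## 3. Quantitative bounds for hybrid samplers.

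We first describe the updates from which the hybrid chain may be built.

**Definition.** Let $0<\gamma\le1\le L$. A kernel $P_i$ which changes only coordinate $i$ is a *$(\gamma,L)$-update* if, for each $x_{-i}$, its restriction $P$ to that coordinate preserves $\rho=\pi(\cdot\,|x_{-i})$ and satisfies
$$\operatorname{Var}_\rho(Pg)\le(1-\gamma)\operatorname{Var}_\rho(g),\qquad g\in L^2(\rho),\tag{2}$$
$$P(y,\cdot)\le(1-\gamma)\delta_y+L\rho,\qquad y\in\mathcal X_i.\tag{3}$$

For example, $Q_i$ is a $(1,1)$-update. The reversal of a $(\gamma,L)$-update may be taken to be one too. Indeed, (2) passes to adjoints. The upper bound on $\rho(dy)P(y,dz)$ given by (3) is symmetric, so (3) holds for $P^*$ at almost every $y$. At the other points we put $P^*(y,\cdot)=\rho$.

**Proposition 1.** *Suppose that each restriction $P$ of $P_i$ is $(N,\epsilon)$-strongly uniformly ergodic for $\rho$, and that $P(y,\cdot)\le\delta_y+L_0\rho$ for all $y$. If these restrictions are reversible, then $P_i$ is an $(\epsilon/2N,\,L_0+2)$-update. In any case, $(I+P_i)/2$ is an $(\epsilon^2/4N^2,\,L_0+2)$-update.*

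**Proof.** On mean-zero functions, $\|P^Ng\|\le(1-\epsilon)\|g\|$. In the reversible case this gives $\|Pg\|\le(1-\epsilon/N)\|g\|$, and hence (2). In general it gives $\epsilon\|g\|\le N\|g-Pg\|$. For any contraction $P$, the parallelogram law shows that $\tilde P=(I+P)/2$ satisfies
$$\|g-\tilde Pg\|^2\le\|g\|^2-\|\tilde Pg\|^2,\tag{4}$$
and (2) follows for $\tilde P$.

If $\rho\{y\}>1/2$, then $\delta_y\le2\rho$ and (3) is clear. Otherwise $NP(y,\{y\}^c)\ge P^N(y,\{y\}^c)\ge\epsilon/2$, which again gives (3) in both cases. ∎

The bound involving $L_0$ holds for every Metropolis-Hastings update whose proposal density with respect to $\lambda_i$ is at most $e^{-\beta}L_0$.

We next measure the growth of $G$. Let $V(r)$ be the largest size of a ball of radius $r$, and let $S^r$ be the set of vertices within distance $r$ of $S$. Put
$$W(r)=\min_{\mathcal S}\ \max_j\sum_{S\in\mathcal S:\ j\in S^r}|S^r|,$$
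where $\mathcal S$ runs over partitions of the vertices. Then $W$ is non-decreasing and $V(r)\le W(r)\le k$.

We call $G$ a *$d$-dimensional lattice* if some map from its vertices to $\mathbf Z^d$, at most $c_0$-to-one, sends neighbours to points within supremum distance $1$. This covers finite-range interactions on arbitrary subsets of $\mathbf Z^d$.

**Lemma 2.** *Let $r\ge1$. On a $d$-dimensional lattice, $W(r)\le c_0(18r)^d$. On any graph, $W(r)\le C\,V(Cr\log k)\log k$, with $C$ an absolute constant.*

**Proof.** For the first statement, partition $\mathbf Z^d$ into cubes of side $\lceil r\rceil$. Each $S^r$ has at most $c_0(3\lceil r\rceil)^d$ elements, and each vertex lies in at most $3^d$ of these sets.

For the second we use the random partition of Miller et al. (2015). Take independent exponential variables $\xi_v$ of mean $r$, and put $u$ in the cell of the vertex $v$ which maximises $\xi_v-\operatorname{dist}(u,v)$. With probability at least $1-1/k$, all $\xi_v\le2r\log k$. Each cell then lies in a ball of that radius.

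If the cell of $v$ comes within distance $r$ of $j$, then $\xi_v-\operatorname{dist}(j,v)$ is within $2r$ of the largest such value. Condition on the $(m+1)$th largest value, and on which vertices exceed it. By lack of memory, more than $m$ values are this close to the largest with probability at most $(1-e^{-2})^m$. For $m=\lceil15\log k\rceil$ this is at most $k^{-2}$. A union bound over $j$ shows that a suitable partition exists. ∎

**Theorem 3.** *Let $\pi$ be a $(G,\beta)$-field. Suppose that some local collection $(K_1,\dots,K_k)$ of range $b$ has $\tau(K_{RS})\le T$, where $T\ge\log k$. Let $P_1,\dots,P_k$ be $(\gamma,L)$-updates, and set*
$$\theta=\frac{\gamma}{13\log(eL/\gamma)},\qquad T_*=\frac{C\beta}{\theta}\;T\,W(CT)\,\log\frac{k\beta}{\theta}.$$

*(a) The sampler $P_{RS}$ is $(N_*,\frac12)$-strongly uniformly ergodic for some $N_*\le kT_*$, and $\tau(P_{RS})\le T_*$.*

*(b) If the $P_i$ are local of range $0$, then $P_{DS}$ is $(N_*,\frac12)$-strongly uniformly ergodic for some $N_*\le\beta^\Delta T_*$.*

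*Here $C$ depends only on $\Delta$ if $b=0$, and only on $\Delta$, $b$ and $\beta$ otherwise.*

The proof occupies the next two sections. We record the case of the random-walk Metropolis updates considered by Roberts and Rosenthal (1998, Section 4), on a bounded state space.

**Corollary 4.** *Let $\pi$ be a $(G,\beta)$-field on $[0,1]^k$, where $\lambda$ is Lebesgue measure and $G$ is a $d$-dimensional lattice. Let $P_i$ be the Metropolis update with symmetric increment density $q_i$, where $q_i\le\bar q$ and $q_i(y)\ge\epsilon_0>0$ for $|y|<\delta_0$. Then*
$$\tau(P_{RS})\le C\big(\tau(Q_{RS})+\log k\big)^{d+1}\log k,$$
*and the same holds with $P_{RS}$ and $Q_{RS}$ exchanged. The constant depends only on $d,c_0,\beta,\bar q,\epsilon_0,\delta_0$.*

**Proof.** On $[0,1]$ we have $P(y,dz)\ge e^{-\beta}\epsilon_0\mathbf 1_{\{|y-z|<\delta_0\}}dz$. A fixed power of this kernel has density bounded below, so Proposition 1 applies by (1). Both collections are local of range $0$. Now use Theorem 3 and Lemma 2 in each direction. ∎

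**Remarks.** For reversible updates as in Proposition 1, $T_*$ is linear in $N/\epsilon$ up to logarithms.

Part (a) does not require the $P_i$ to be local, so their proposals may be tuned using all the other coordinates.

On a lattice, with $\beta$, $\gamma$ and $L$ fixed, any proof that one sampler with blocks of bounded diameter mixes in $O(\log k)$ sweeps now gives $O(\log^{d+2}k)$ sweeps for all the chains in Theorem 3. This is weaker than the $O(\log k)$ available under strong spatial mixing, but it needs no mixing assumption on the conditional distributions of $\pi$.

## 4. From mixing times to entropy.

Throughout, $f$ is a bounded non-negative function and $g=\sqrt f$. In proofs we may add a small constant to $f$, and let it tend to zero at the end.

Let $\phi(a,c)=a\log(a/c)-a+c$. This function is non-negative and jointly convex. For a probability measure $\nu$, put
$$\operatorname{Ent}_\nu f=\nu\big(\phi(f,\nu f)\big)=\min_{c}\nu\big(\phi(f,c)\big).$$
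We write $\operatorname{Ent}f$ when $\nu=\pi$. For a set $R$ of coordinates we write
$$\mathcal E_R(f)=\pi\big(\phi(f,Q_Rf)\big)=\operatorname{Ent}f-\operatorname{Ent}Q_Rf,$$
which increases with $R$.

**Theorem 5.** *Let $\pi$ be a $(G,\beta)$-field. Suppose that some local collection of range $b$ has $\tau(K_{RS})\le T$, where $T\ge\log k$. Then for all $f$,*
$$\operatorname{Ent}f\le A\sum_{i=1}^k\mathcal E_i(f),\qquad A=C\beta\,T\,W(CT),\tag{5}$$
*where $C$ has the same dependence as in Theorem 3.*

An inequality of the form (5) is called approximate tensorisation of entropy (Caputo, Menz and Tetali, 2015). To prove it, we shall tensorise over the independent random inputs of the sampler. The inputs belonging to one region affect only a neighbourhood of that region, and we estimate their effect by postponing all the updates which they influence.

We use three standard facts. Firstly, by Jensen's inequality,
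$$\operatorname{Var}_\nu(g)\le\operatorname{Ent}_\nu f.\tag{6}$$
Secondly, under a product measure the entropy is at most the sum of the mean entropies in the separate factors (Ledoux, 2001, Proposition 5.6). Thirdly, this and the minimum formula give, by the perturbation argument of Holley and Stroock (1987),
$$\mathcal E_R(f)\le e^{\beta|R|}\sum_{j\in R}\mathcal E_j(f).\tag{7}$$

We also need some elementary bounds (cf. Birgé and Massart, 1998). For $s\ge0$,
$$a\log_+\frac a{ec}\ \le\ \phi(a,c)\ \le\ (3+s)(\sqrt a-\sqrt c)^2+a\log_+\frac{a}{e^sc}.\tag{8}$$
The first inequality is immediate. For the second, $\log u\le u-1$ gives $\phi(u^2,1)\le(3+2\log_+u)(u-1)^2$; when $u\ge1$, first write $u^2\log u=(u-1)^2\log u+(2u-1)\log u$. Then use $(\sqrt a-\sqrt c)^2\le a$ for $a\ge c$. Finally, since $\nu g\le\sqrt{\nu f}$,
$$\nu\big((g-\sqrt{\nu f})^2\big)\le2\operatorname{Var}_\nu(g).\tag{9}$$

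The exponential factor in (7) is too large for regions of radius $T$. The next lemma shows that it is not needed for the large values of $f$.

**Lemma 6.** *For non-empty $R$, let $M=3\beta|R|$. Then*
$$\pi\Big(f\log_+\frac{f}{e^MQ_Rf}\Big)\le\sum_{j\in R}\mathcal E_j(f).$$

**Proof.** Label $R$ as $\{1,\dots,r\}$ and fix $x_{-R}$. Let $w$ be the density of $\pi(\cdot\,|x_{-R})$ with respect to $\lambda_R$. Put $p_0=p=fw$ and $p_j=\Lambda_jp_{j-1}$, so that $p_r=Q_Rf$. Since $w\ge e^{-\beta r}$ and $M\ge\beta r+(\beta+1)r$,
$$\log_+\frac f{e^MQ_Rf}\le\sum_{j=1}^r\log_+\frac{p_{j-1}}{e^{\beta+1}p_j}.$$

Multiply by $p$ and integrate with respect to $\lambda_R$. The $j$th logarithm does not depend on $x_1,\dots,x_{j-1}$. Hence the $j$th term equals $\lambda_R(\psi(p_{j-1},p_j))$, where $\psi(a,c)=a\log_+\big(a/(e^{\beta+1}c)\big)$. The function $\psi$ is jointly convex, and $(p_{j-1},p_j)$ is the average of $(p,\Lambda_jp)$ over $x_1,\dots,x_{j-1}$. So this term is at most $\lambda_R(\psi(p,\Lambda_jp))$.

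Now $\Lambda_jp=(Q_jf)(\Lambda_jw)$ and $w\le e^\beta\Lambda_jw$. By (8),
$$\psi(p,\Lambda_jp)\le wf\log_+\frac f{eQ_jf}\le w\,\phi(f,Q_jf).$$
Integrating over $x_R$, and then over $x_{-R}$, gives the result. ∎

**Lemma 7.** *Let $Y\sim\pi$, let $R$ be non-empty, and let $\mathcal F$ be a $\sigma$-field with respect to which $Y_{-R}$ is measurable. Then*
$$\mathbf E\operatorname{Ent}\big(f(Y)\,|\,\mathcal F\big)\le18\beta|R|\;\mathbf E\operatorname{Var}\big(g(Y)\,|\,\mathcal F\big)+2\sum_{j\in R}\mathcal E_j(f).$$

**Proof.** Put $F=f(Y)$, $\bar F=\mathbf E(F|\mathcal F)$ and $m=Q_Rf(Y)$. Note that $m$ is $\mathcal F$-measurable. The left side is $\mathbf E\phi(F,\bar F)$. By (8) with $s=2M$, and (9), it is at most
$$2(3+2M)\,\mathbf E\operatorname{Var}(g(Y)|\mathcal F)+\mathbf E\Big(F\log_+\frac F{e^Mm}\Big)+\mathbf E\Big(\bar F\log_+\frac m{e^M\bar F}\Big).$$
Here $2(3+2M)\le18\beta|R|$, and Lemma 6 bounds the second term.

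The integrand in the third term is at most $e^{-M}m$, and it vanishes unless $\bar F<e^{-M}m$. In that case $\phi(\bar F,m)\ge(1-4e^{-3})m\ge m/2$. By Jensen's inequality and (7), the third term is therefore at most
$$2e^{-M}\mathbf E\phi(\bar F,m)\le2e^{-M}\mathcal E_R(f)\le2e^{-2\beta|R|}\sum_{j\in R}\mathcal E_j(f)\le\sum_{j\in R}\mathcal E_j(f).\qquad∎$$

The following is a version of the union bound of Gao (2015) for products of projections.

**Lemma 8.** *Let $(K_i)$ be local, and put $J_i=(I+K_i)/2$. Let $Z\sim\pi$, and obtain $Y$ from $Z$ by applying $J_{i_1},\dots,J_{i_n}$ in turn. Then*
$$\mathbf E\big(g(Y)-g(Z)\big)^2\le4\sum_{u=1}^n\mathcal E_{B_{i_u}}(f).$$

**Proof.** We work in $L^2(\pi)$. Put $g_{n+1}=g$, $g_u=J_{i_u}g_{u+1}$ and $d_u=g_{u+1}-g_u$. The left side equals $2\delta$, where $\delta=\langle g,g-g_1\rangle$. By (4),
$$\sum_u\|d_u\|^2\le\|g\|^2-\|g_1\|^2\le2\delta.$$
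Since $Q_{B_i}J_i=Q_{B_i}$, we have $Q_{B_{i_u}}d_u=0$. Hence, by Cauchy-Schwarz and (6),
$$\delta=\sum_u\langle g-Q_{B_{i_u}}g,\,d_u\rangle\le\Big(\sum_u\mathcal E_{B_{i_u}}(f)\Big)^{1/2}(2\delta)^{1/2}.\qquad∎$$

We can now bound the entropy which a local sampler removes in time $t$. No ergodicity is assumed here.

**Proposition 9.** *Let $(K_i)$ be local of range $b$, and let $H_t=\exp\big(t\sum_i(K_i-I)\big)$. There is $C=C(\Delta,b)$ such that, for $t\ge\log k$,*
$$\operatorname{Ent}f-\operatorname{Ent}H_tf\le C\beta\,t\,W(Ct)\sum_i\mathcal E_{B_i}(f).$$

**Proof.** Give each index an independent Poisson clock of rate $2$ on $[0,t]$. At each ring of clock $i$ apply $J_i$, realised as a function of an independent uniform mark and of the coordinates within distance $b+1$ of $i$. Start from $X\sim\pi$, and call the final state $Y$. The kernel from $X$ to $Y$ is $H_t$, so
$$\operatorname{Ent}f-\operatorname{Ent}H_tf=\mathbf E\operatorname{Ent}(f(Y)\,|\,X).$$

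Call two indices *close* if their distance is at most $2b+1$. Let $\Delta'$ bound the number of indices close to a given one. The maps applied at indices which are not close commute. A *path* is a sequence of rings at increasing times, with consecutive indices close.

Put $n=\lceil2e^2\Delta't\rceil\ge14\log k$. The event $\mathcal B$ that there is a path of $n$ rings has probability at most
$$k(2\Delta't)^n/n!\le ke^{-n}\le k^{-13}.$$

Let $r=(2b+1)n$, and take a partition $\mathcal S$ attaining $W(r)$. For $S\in\mathcal S$, let $\mathcal F_S$ be generated by $X$ and by the clocks and marks outside $S$. The inputs in different cells are independent, so tensorisation gives
$$\mathbf E\operatorname{Ent}(f(Y)|X)\le\sum_{S\in\mathcal S}\mathbf E\operatorname{Ent}(f(Y)|\mathcal F_S).\tag{10}$$

Fix $S$. Call a ring *affected* if it ends a path, possibly of length one, whose first index is close to an element of $S$. All rings in $S$ are affected. Whether a ring outside $S$ is affected depends only on the clocks outside $S$, since we may delete the part of a path up to and including its last ring in $S$.

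Let $R_S$ be the union of the $B_i$ over all $i$ which lie in $S$ or have an affected ring. This set also depends only on the clocks outside $S$. Let $n_{S,i}$ be the number of affected rings of clock $i$.

An unaffected ring never follows an affected ring with a close index. We therefore obtain the same $Y$ by first performing all the unaffected updates, reaching a state $Z$, and then performing the affected ones in their original order. The state $Z$ is $\mathcal F_S$-measurable and agrees with $Y$ outside $R_S$. Given all the clocks, $Z$ has law $\pi$ and is independent of the affected marks. Lemma 8 thus gives
$$\mathbf E\big[(g(Y)-g(Z))^2\,\big|\,\text{clocks}\big]\le4\sum_in_{S,i}\,\mathcal E_{B_i}(f).$$

Now condition on the clocks outside $S$. Then $R_S$ is fixed and $Y$ still has law $\pi$, so Lemma 7 applies. Also $\operatorname{Var}(g(Y)|\mathcal F_S)\le\mathbf E[(g(Y)-g(Z))^2|\mathcal F_S]$. Taking expectations,
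$$\mathbf E\operatorname{Ent}(f(Y)|\mathcal F_S)\le\sum_i\Big(72\beta\,\mathbf E\big(|R_S|\,n_{S,i}\big)+2\,\mathbf P(i\in R_S)\Big)\mathcal E_{B_i}(f).\tag{11}$$

Outside $\mathcal B$ we have $R_S\subseteq S^r$, and $n_{S,i}=0$ unless $i\in S^r$. Let $n_i$ be the total number of rings of clock $i$, so that $\mathbf En_i=2t$ and $\mathbf En_i^2\le6t^2$. Then
$$\sum_S\mathbf E\big(|R_S|\,n_{S,i}\big)\le2tW(r)+k^2\big(6t^2\,\mathbf P(\mathcal B)\big)^{1/2}\le3tW(r),$$
$$\sum_S\mathbf P(i\in R_S)\le W(r)+k\,\mathbf P(\mathcal B)\le2W(r).$$
Substituting into (11) and (10) completes the proof. ∎

**Proof of Theorem 5.** Take $t=8T$. The kernel $H_t$ makes a Poisson number of steps of $K_{RS}$, with mean $8kT$. By Chebyshev's inequality, it makes fewer than $kT$ steps with probability at most $1/8$. Hence $\|H_t(x,\cdot)-\pi\|_{\rm var}\le3/8$ for all $x$.

A Markov kernel $H$ contracts relative entropy by a factor of at most $\sup_{x,y}\|H(x,\cdot)-H(y,\cdot)\|_{\rm var}$ (Del Moral, Ledoux and Miclo, 2003). Therefore $\operatorname{Ent}H_t^*f\le\frac34\operatorname{Ent}f$. Applying Proposition 9 to the local collection $(K_i^*)$, we get
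$$\tfrac14\operatorname{Ent}f\le C\beta\,t\,W(Ct)\sum_i\mathcal E_{B_i}(f).$$
If $b=0$, this is (5). Otherwise apply (7) to each $B_i$. ∎

**Remark.** If the $\mathcal X_i$ are finite and all one-coordinate conditional probabilities are at least $p_0$, then (8) and (9) give $\mathcal E_i(f)\le2(3+\log(1/p_0))\|g-Q_ig\|^2$. So (5) also yields a logarithmic Sobolev inequality.

## 5. From entropy to hybrid chains.

We first show that a single update removes a fixed fraction of the entropy which an exact draw would remove.

**Lemma 10.** *If $P_i$ is a $(\gamma,L)$-update, then $\operatorname{Ent}f-\operatorname{Ent}P_if\ge\theta\,\mathcal E_i(f)$, with $\theta$ as in Theorem 3.*

**Proof.** Fix $x_{-i}$, and normalise so that $\rho f=1$. Put
$$\ell=\operatorname{Ent}_\rho f-\operatorname{Ent}_\rho Pf=\iint\phi\big(f(z),Pf(y)\big)\,\rho(dy)P(y,dz).$$
By (6) and (2),
$$\ell\ge\int\operatorname{Var}_{P(y,\cdot)}(g)\,\rho(dy)=\operatorname{Var}_\rho(g)-\operatorname{Var}_\rho(Pg)\ge\gamma\operatorname{Var}_\rho(g).$$

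Let $E=\{f\le2L/\gamma\}$, so that $\rho(E^c)\le\gamma/2L$. By (3), we have $Pf\le4L/\gamma$ on $E$, and $P^*(z,E)\ge\gamma/2$ for all $z$. Restrict the double integral to $y\in E$, and use the first part of (8). With $s=\log(4eL/\gamma)$, this gives
$$\ell\ge\frac\gamma2\,\rho\big(f\log_+(e^{-s}f)\big).$$

By (8) and (9), these two bounds imply $\operatorname{Ent}_\rho f\le(8+2s)\ell/\gamma\le\ell/\theta$. Now integrate over $x_{-i}$. ∎

**Proof of Theorem 3.** Let $A\ge1$ be as in (5).

*Reaching a bounded density.* By (3) and (1), we can write $P_i$ as the sum of two sub-Markov kernels, one at most $(1-\gamma)I$ and the other at most $Le^\beta\Lambda_i$. Call an update *fresh* if it uses the second. This has probability at least $\gamma$, whatever the current state.

Run either scan from $x$ for $n_0=k\lceil\gamma^{-1}\log(16k)\rceil$ updates. With probability at least $15/16$, every coordinate has had a fresh update. The $\Lambda_i$ commute and are idempotent. Expanding the product of the kernels therefore shows that the law restricted to this event is at most
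$$(1+Le^\beta)^{n_0}\lambda\le(1+Le^\beta)^{n_0}e^{\beta k}\pi.$$
So the law is within $1/16$ of a probability measure $f\pi$, where $f$ is bounded and
$$\operatorname{Ent}f\le\log\sup f\le C\beta\theta^{-1}k\log k.$$
By Pinsker's inequality, the distance from $\pi$ will be below $1/4$ once this entropy has been reduced to $1/32$.

*Random scan.* By convexity, Lemma 10 applied to the $P_i^*$, and (5),
$$\operatorname{Ent}P_{RS}^*f\le\frac1k\sum_i\operatorname{Ent}P_i^*f\le\Big(1-\frac\theta{kA}\Big)\operatorname{Ent}f.$$
Hence $CA\theta^{-1}\log(k\beta/\theta)$ sweeps suffice, including the first $n_0$ updates.

*Deterministic scan.* (For Gibbs updates of spin systems, the passage from (5) to deterministic scans is the subject of Blanca and Rafid, 2026.) If $i$ and $j$ are equal or non-adjacent, then $P_i^*$ commutes with $Q_j$. Joint convexity of $\phi$ then gives
$$\mathcal E_j(P_i^*f)\le\mathcal E_j(f).\tag{12}$$

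If they are adjacent, obtain $Y$ from $X\sim\pi$ by applying $Q_j$ and then $P_i^*$. The two steps change $g$ in mean square by at most $2\|g-Q_jg\|^2$ and $4\|g-Q_ig\|^2$ respectively. So by (6), $\mathbf E(g(Y)-g(X))^2\le8(\mathcal E_i(f)+\mathcal E_j(f))$. Lemma 7, with $R=\{i,j\}$ and $\mathcal F=\sigma(X)$, gives
$$\mathcal E_j(P_i^*f)\le\operatorname{Ent}f-\operatorname{Ent}Q_jP_i^*f\le\kappa\big(\mathcal E_i(f)+\mathcal E_j(f)\big),\qquad\kappa=290\beta.\tag{13}$$

Put $f_0=f$, $f_i=P_i^*f_{i-1}$ and $\ell_i=\operatorname{Ent}f_{i-1}-\operatorname{Ent}f_i$. By Lemma 10, $\mathcal E_i(f_{i-1})\le\ell_i/\theta$. Follow $\mathcal E_j$ from the update of $j$ to the end of the sweep, using (13) at most $\Delta$ times and (12) otherwise. This gives
$$\mathcal E_j(f_k)\le\kappa^\Delta\theta^{-1}\sum_{i:\ \operatorname{dist}(i,j)\le1}\ell_i.$$
Summing over $j$ and using (5),
$$\operatorname{Ent}f_k\le A(\Delta+1)\kappa^\Delta\theta^{-1}\big(\operatorname{Ent}f_0-\operatorname{Ent}f_k\big).$$
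Hence $C\beta^\Delta A\theta^{-1}\log(k\beta/\theta)$ sweeps suffice.

*Strong uniform ergodicity.* This step is a quantitative form of Proposition 1 of Roberts and Rosenthal (1998). Let $P$ be either sampler. The bounds above apply also to $P^*$. So for some $n$ of the stated order, both $P^n$ and $(P^*)^n$ are within $1/4$ of $\pi$ from every point.

Fix $x$, and let $h$ be the minimum of $1$ and the density of the absolutely continuous part of $P^n(x,\cdot)$. Then $\pi(h)\ge3/4$, so $(P^*)^nh\ge1/2$. For every measurable $E$,
$$P^{2n}(x,E)\ge\pi\big(h\,P^n\mathbf 1_E\big)=\pi\big(\mathbf 1_E\,(P^*)^nh\big)\ge\tfrac12\pi(E).\qquad∎$$

## 6. The volume factor is necessary.

In the following example, the hybrid differs from the Gibbs sampler only in that certain updates are skipped with probability $1/2$. Its components are thus $(1,\frac12)$-strongly uniformly ergodic, and are $(\frac12,1)$-updates.

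**Theorem 11.** *Let $\Gamma$ be a graph on $\{1,\dots,n\}$ which contains the path $1,2,\dots,n$, has degrees at most $\Delta_0$, and has diameter $D$. Form $G$ by placing seven coordinates at each vertex, and joining two coordinates if their vertices are within distance $2$. For $n$ sufficiently large, there are a $(G,\beta)$-field on a finite space with $\beta\le C\log^2n$, and updates $P_i\in\{Q_i,\frac12(I+Q_i)\}$, such that*
$$\tau(Q_{RS})\le CD,\qquad\tau(P_{RS})\ge nD/2.$$
*Here $C$ and the threshold for $n$ depend only on $\Delta_0$.*

The system runs a sequence of $n$ races. If a designated contestant ever wins, a signal spreads through the graph and brings the system to equilibrium. The races are fair under the Gibbs sampler, but under the hybrid that contestant almost always loses. The amplification of a small bias follows the idea of Ding and Peres (2013), and the signal resembles the growth model of Dehghanpour and Schonmann (1997).

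**Proof.** *The target.* Put $z=\lceil20\log n\rceil$ and $J=10(z+1)\log n$. Since the degrees are bounded, $z\le CD$.

Vertex $m$ has the following *tasks*: a gate $g_m$, a latch $h_m$, and two sequences $a_{m,1},\dots,a_{m,z}$ and $a'_{m,1},\dots,a'_{m,z}$. Immediate precedence is given by
$$g_m\to h_m\to a_{m,1}\to\dots\to a_{m,z}\to g_{m+1},\qquad h_m\to a'_{m,1}\to\dots\to a'_{m,z}\to g_{m+1},$$
where $g_{n+1}$ is omitted.

Six of the coordinates at $m$ are *counters*. One holds $g_m$, one holds $h_m$, and the other four hold the odd and the even terms of the two sequences. The value $c$ of a counter means that exactly its first $c$ tasks are done. Under $\lambda_i$, a value has probability proportional to the product of the weights of the tasks done. Gates have weight $1/D$, and all other tasks have weight $n^{10}$. The seventh coordinate is a *switch* $s_m\in\{0,1\}$, uniform under $\lambda_i$, with $1$ meaning on.

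Let $v_m$ indicate a *violation*: some task at $m$ is done while one of its immediate predecessors is not. Let $w_m$ indicate an *alarm*, meaning that at least one of the following holds:

* $v_m=1$;
* $a_{m,z}$ is done and $a'_{m,z}$ is not;
* $m=n$ and $h_n$ is done.

Set
$$U=J\sum_m\Big[s_m(1+v_m)+2(1-w_m)(1-s_m)\prod_{m'\sim m}s_{m'}\Big].$$
The $m$th term involves only $m$ and its neighbours in $\Gamma$. So this defines a $(G,\beta)$-field with $\beta\le CJ$. We take $P_i=\frac12(I+Q_i)$ for the counters holding the tasks $a_{m,j}$, and $P_i=Q_i$ otherwise.

*Ideal dynamics.* If $w_m=1$ or a neighbouring switch is off, then $s_m=0$ is favoured by an energy of at least $J$. Otherwise $s_m=1$ is favoured by $J$.

Suppose that all switches are on and there is no violation. Between two successive tasks of one counter lies a task of another. So each counter has at most two values which avoid a violation, and they are consecutive. The other values have total conditional probability at most $(z+1)n^{10z}e^{-J}=(z+1)n^{-10}$. Except for gates, the lower of two such values has probability at most $n^{-10}$.

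Consequently, with probability $1-o(1)$, either sampler agrees for $n^4$ steps with an *ideal chain* in which these unlikely outcomes are excluded. In the ideal chain, an updated switch takes its favoured value. While all switches are on and there is no violation, an available task other than a gate is done when its counter is next redrawn, and stays done. An available gate is set to done with probability $1/(D+1)$ at each update, until its latch is done. It suffices to study the ideal chains.

*The hybrid sampler.* Start with all switches on and no task done. The switches stay on until there is an alarm.

While both sequences at $m$ are in progress, each advance belongs to $(a_{m,j})$ with probability $1/3$. By Hoeffding's inequality, that sequence finishes first with probability at most $e^{-(2z-1)/18}\le n^{-2}$. So with probability $1-o(1)$ there is no alarm until $h_n$ is done.

Before then, each of the $n$ gates must open. The waiting times are independent and geometric, each with mean $D+1$ sweeps. By Chebyshev's inequality, all switches are still on after $nD/2$ sweeps with probability $1-o(1)$. But $U\ge Jn$ when all switches are on, and $U=0$ when all are off. So this event has $\pi$-probability at most $e^{-Jn}$, and the lower bound follows.

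*The Gibbs sampler.* We claim that from any state, two adjacent switches are off within $CD$ sweeps, with probability bounded away from zero. There are three cases.

(i) Some $s_m$ is off. It suffices that a neighbouring switch be updated within one sweep, and before $s_m$.

(ii) Some $w_m=1$. If $s_m$ is updated within one sweep, and before the counters at $m-1$ and $m$, we reach case (i).

(iii) All switches are on and there is no alarm. Let $h_m$ be the first latch not done. Unless an alarm intervenes, the race at $m-1$ (if any) ends in mean time at most $2z$ sweeps. Then $h_m$ is done after a further mean time $O(D)$. If $m=n$, this is an alarm. Otherwise a new race begins. It lasts at most $2z$ sweeps on average, and by symmetry it causes an alarm with probability $1/2$. By Markov's inequality, we reach case (ii) within $CD$ sweeps with probability at least $1/4$.

This proves the claim. Two adjacent switches which are off remain off. A neighbour of a permanently off switch becomes permanently off at its next update. Apply a binomial tail bound along a shortest path to each vertex, recalling that $\log n\le CD$. It follows that all switches are off after $CD$ further sweeps, with probability $1-o(1)$.

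From then on the counters are redrawn independently from the $\lambda_i$. With probability $1-o(1)$, all have been redrawn after another $CD$ sweeps.

Let $\nu$ be $\lambda$ conditioned on all switches being off. We have shown that at a fixed time of $O(D)$ sweeps, the law of the ideal chain is at least $c\nu$ from every starting point, where $c>0$ is a constant. Any two corresponding laws of the Gibbs sampler are therefore within $1-c/2$ in total variation. Iterating gives $\tau(Q_{RS})\le CD$. ∎

**Remarks.** If $\Gamma$ is a cube in $\mathbf Z^d$, then $n$ is of order $D^d$ and $G$ is a $d$-dimensional lattice. Theorems 3 and 11 give
$$cD^{d+1}\le\tau(P_{RS})\le CD^{d+1}\log^3k.$$
So Theorem 3(a) is sharp here up to logarithmic factors, in every dimension.

If instead $\Gamma$ is the path together with the edges $\{m,2m\}$ and $\{m,2m+1\}$, then $D$ is of order $\log k$. The Gibbs sampler mixes in $O(\log k)$ sweeps, while the hybrid needs at least $ck\log k$. Thus a bound polynomial in $T$, $\beta$ and $\log k$ requires a restriction on the growth of $G$.

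The example uses $\beta$ of order $\log^2k$. We have not determined the best exponent when $\beta$ is held fixed.

## REFERENCES

F. Ascolani, G.O. Roberts and G. Zanella (2024), Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

L. Birgé and P. Massart (1998), Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli **4**, 329-375.

A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič and E. Vigoda (2022), On mixing of Markov chains: coupling, spectral independence, and entropy factorization. Electron. J. Probab. **27**.

A. Blanca and M.T. Rafid (2026), Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750.

P. Caputo, G. Menz and P. Tetali (2015), Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse Math. **24**, 691-716.

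P. Caputo and D. Parisi (2021), Block factorization of the relative entropy via spatial mixing. Comm. Math. Phys. **388**, 793-818.

H. Chen, Z. Ding and J. Lu (2026), Size-independent logarithmic Sobolev inequalities for quantum Gibbs samplers. arXiv:2610.31571.

P. Dehghanpour and R.H. Schonmann (1997), A nucleation-and-growth model. Probab. Theory Related Fields **107**, 123-135.

P. Del Moral, M. Ledoux and L. Miclo (2003), On contraction properties of Markov kernels. Probab. Theory Related Fields **126**, 395-420.

J. Ding and Y. Peres (2013), Sensitivity of mixing times. Electron. Commun. Probab. **18**.

M. Dyer, A. Sinclair, E. Vigoda and D. Weitz (2004), Mixing in time and space for lattice spin systems: a combinatorial view. Random Structures Algorithms **24**, 461-479.

J. Gaitonde and E. Mossel (2024), Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

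J. Gao (2015), Quantum union bounds for sequential projective measurements. Phys. Rev. A **92**, 052331.

R. Holley and D. Stroock (1987), Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. **46**, 1159-1194.

M. Ledoux (2001), The concentration of measure phenomenon. American Mathematical Society, Providence.

D.A. Levin, Y. Peres and E.L. Wilmer (2009), Markov chains and mixing times. American Mathematical Society, Providence.

F. Martinelli and E. Olivieri (1994), Approach to equilibrium of Glauber dynamics in the one phase region, I and II. Comm. Math. Phys. **161**, 447-514.

G.L. Miller, R. Peng, A. Vladu and S.C. Xu (2015), Improved parallel algorithms for spanners and hopsets. Proc. 27th ACM Symposium on Parallelism in Algorithms and Architectures.

Y. Peres and P. Winkler (2013), Can extra updates delay mixing? Comm. Math. Phys. **323**, 1007-1016.

Q. Qin, N. Ju and G. Wang (2025), Spectral gap bounds for reversible hybrid Gibbs chains. Ann. Stat. **53**. arXiv:2312.12782.

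G.O. Roberts and J.S. Rosenthal (1997), Geometric ergodicity and hybrid Markov chains. Electron. Commun. Probab. **2**, 13-25.

G.O. Roberts and J.S. Rosenthal (1998), Two convergence properties of hybrid samplers. Ann. Appl. Probab. **8**, 397-407.

C. Secchi and G. Zanella (2025), Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

D.W. Stroock and B. Zegarlinski (1992), The logarithmic Sobolev inequality for discrete spin systems on a lattice. Comm. Math. Phys. **149**, 175-193.
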